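# How Many Inner Products Does a Coreset Cost? Tight Bounds for Vector Summarization

Claude

*Autonomous unpublished manuscript*

## Abstract

A vector summarization coreset is a weighted subset of $O(1/\varepsilon)$ out of $n$ vectors that approximates their mean, with squared error at most $\varepsilon$ times their variance. Maalouf, Jubran, Tukan and Feldman gave fast deterministic and randomized constructions, and applied them to kernel density estimates. In that application the vectors are implicit, and the basic operation is an inner product of two input points.

We show how far such constructions can be accelerated. For failure probability $\delta$, we prove that $\Omega(\min\{n,\log(1/\delta)\}/\varepsilon)$ inner products are necessary, even to beat the size of a uniform sample by a constant factor.

We match this bound for deterministic algorithms, and for randomized algorithms whenever $\delta\ge e^{-1/\sqrt\varepsilon}$. The randomized algorithm evaluates $O(1)$ inner products per sampled point on average, for every kernel. For the remaining values of $\delta$ our bounds differ by a factor of $O(\log^2(2/\varepsilon))$.

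## 1 Introduction

The input is a multiset $Q=\{q_1,\dots,q_n\}$ of points in $\mathbb R^d$, with mean $\mu=\frac1n\sum_i q_i$ and variance $\sigma^2=\frac1n\sum_i\|q_i-\mu\|^2$. We seek a sparse weights vector $u\in[0,\infty)^n$ such that

$$\Big\|\sum_i \frac{u_i}{\|u\|_1}q_i-\mu\Big\|^2\le\varepsilon\sigma^2. \tag{1}$$

The pair $(Q,u)$ is a *vector summarization $\varepsilon$-coreset*, and its *size* is the number $\|u\|_0$ of non-zero weights. If the coordinates of $q_i$ are the losses of the $i$th item under different queries, then (1) bounds the error of the average query [MJTF20]. Throughout, $\delta$ is the failure probability and $t=\ln(1/\delta)$, with $t=\infty$ for deterministic algorithms.

**Explicit vectors.** A coreset of size $O(1/\varepsilon)$ can be computed deterministically in $O(nd/\varepsilon)$ time [FOR17]. Maalouf et al. [MJTF20] state two faster constructions. The deterministic one takes $O(n+\log^2(n)/\varepsilon^2)$ vector operations, so the coefficient of $n$ no longer depends on $\varepsilon$. The randomized one takes $O(t/\varepsilon+t^2)$ vector operations. Both gain their speed by replacing a group of points with its mean.

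**Kernels.** For kernel density estimates (KDE), $q_i$ is the image of a data point under a feature map [PT20]. One kernel evaluation gives one inner product $\langle q_i,q_j\rangle$, and the mean of a group is no cheaper to use than the group itself. Karnin and Liberty [KL19] combine greedy signing with merge-and-reduce to obtain deterministic kernel coresets. Randomized thinning uses a number of kernel evaluations that is linear in the sample size up to polylogarithmic factors [SDM22, CGS+25]. Nyström methods compare every sampled point with every point in a set of landmarks [CSRR22, HOL22].

**Lower bounds.** Estimating a bounded scalar mean takes $\Omega(\min\{n,t/\varepsilon\})$ samples [CEG95], a bound that never exceeds $n$. Larger lower bounds on kernel evaluations are known for ridge regression and $k$-means [FWY19], and for deterministic spectral approximation [BDM+24]. We are not aware of such a bound for (1). Any such bound must depend on $\delta$, since for constant $\delta$ a uniform sample solves (1) with no evaluations.

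## 2 Problem Statement: Data Summarization via Inner Products

A *probe* specifies $i,j\in[n]$ and receives $\langle q_i,q_j\rangle$. An algorithm knows $n,\varepsilon,\delta$, makes adaptive probes, and returns $u$. It has no other access to $Q$. Its bounds on the size and on the number of probes must hold in every run. We do not charge for other computation, although our algorithms run in polynomial time.

For points in the unit ball, squared error $\varepsilon$ is attained with no probes and size $O(\min\{n,t/\varepsilon\})$, by a uniform sample or by the whole input. Probes are what we pay to reduce this size to $O(1/\varepsilon)$.

We ask: **(i) Can the number of probes per input point of a deterministic construction be independent of $\varepsilon$? (ii) How many probes are needed to make the size independent of $\delta$?**

## 3 Our contribution

The answer to the first question is negative. The answer to the second is $\min\{n,t\}/\varepsilon$, in the following sense.

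(i) Every algorithm whose output has size at most $2^{-12}\min\{n,t/\varepsilon\}$ makes $\Omega(\min\{n,t\}/\varepsilon)$ probes. This holds even for unit vectors and even if negative weights are allowed; see Theorem 5.1.

(ii) A deterministic algorithm attains size $O(1/\varepsilon)$ with $O(n/\varepsilon)$ probes; see Theorem 6.1. This part is a routine use of the technique of [Mat95].

(iii) A randomized algorithm attains size $O(1/\varepsilon+t/\sqrt\varepsilon)$ with $O(t/\varepsilon)$ probes; see Theorems 6.3 and 6.4. For $t\le1/\sqrt\varepsilon$, reaching size $O(1/\varepsilon)$ thus costs no more, up to a constant, than improving on uniform sampling by a large constant factor.

We do not obtain a tight bound when $1/\sqrt\varepsilon\ll t\ll n$ and the size is much smaller than $t/\sqrt\varepsilon$. In that range our upper bound is larger than the lower bound by $O(L^2)$, where

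$$L=\log_2\big(2+\sqrt\varepsilon\min\{t,1/\varepsilon\}\big)=O(\log(2/\varepsilon)).$$

**Applications.**

(i) A Gaussian KDE coreset of error $\varepsilon$ and size $O(1/\varepsilon^2)$ costs $\Theta(n/\varepsilon^2)$ kernel evaluations deterministically. It costs $\Theta(t/\varepsilon^2)$ for $t$ between a large constant and $1/\varepsilon$.

(ii) A deterministic $1$-mean $\varepsilon$-coreset of size $O(1/\varepsilon^2)$ costs $\Theta(n/\varepsilon^2)$ probes.

**Table 1: Constructions from inner products.** Counts for earlier work refer to its direct implementation with probes.

| Size | Probes | Citation | Notes |
|---|---|---|---|
| $O(1/\varepsilon)$ | $O(n^2)$ | [FOR17] | deterministic |
| $O(\log^3(n)/\varepsilon)$ | $O(n\log^2(n)/\varepsilon)$ | [KL19] | deterministic, unit ball |
| $O(t/\varepsilon)$ | $0$ | uniform sample | unit ball |
| $O(1/\varepsilon)$ | $O(t^2/\varepsilon^2)$ | [MJTF20, Lemma 6.3] | randomized |
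| $O(1/\varepsilon)$ | $\Theta(n/\varepsilon)$ | $\star$ | deterministic |
| $O(1/\varepsilon)$ | $\Theta(t/\varepsilon)$ | $\star$ | $C\le t\le1/\sqrt\varepsilon$ |
| $O(1/\varepsilon)$ | $O(L^2t/\varepsilon)$ | $\star$ | every $t\ge1$ |

## 4 Preliminaries

**Notations.** The letter $C$ denotes an absolute constant that may change between occurrences. We write $e_1,\dots,e_d$ for the standard basis, $\preceq$ for the positive semidefinite order, and $\|x\|_A^2=x^TAx$. The norm of a matrix is its operator norm unless stated otherwise. For a weighted set, the mean and variance in (1) are taken with respect to its normalized weights. Samples are drawn independently, with replacement. The dimension is unrestricted, so our results cover $n$ points in any Hilbert space.

**Known results.** We use the following four facts.

**Fact 4.1** ([MJTF20, Theorem 7.1]). *For every weighted set $(Q,w)$ and $\eta\in(0,1)$ there is $u\ge0$ with $\|u\|_0=O(1/\eta^2)$ such that, for every $x$,*
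$$\Big|\sum_i(u_i-w_i)\|q_i-x\|^2\Big|\le\eta\sum_iw_i\|q_i-x\|^2.$$

Such a pair $(Q,u)$ is called a *$1$-mean $\eta$-coreset*.

**Fact 4.2** (Sparsification [BSS12, CNW16]). *Let $M=\sum_iw_iv_iv_i^T$ with $w\ge0$, and let $\kappa>0$ and $\eta\in(0,1)$. There is $u\ge0$ with $O\big((1+\operatorname{tr}M(M+\kappa I)^{-1})/\eta^2\big)$ non-zero entries such that*
$$-\eta(M+\kappa I)\preceq\sum_iu_iv_iv_i^T-M\preceq\eta(M+\kappa I).$$

This is the deterministic row selection theorem of [CNW16], applied to the rows $\sqrt{w_i}(M+\kappa I)^{-1/2}v_i$.

**Fact 4.3** (Talagrand's inequality; see [KR05]). *Let $\xi_i$ be independent mean-zero vectors with $\|\xi_i\|\le b$, and let $V=\sum_i\mathbb E\,\xi_i\xi_i^T$. With probability at least $1-e^{-t}$,*
$$\Big\|\sum_i\xi_i\Big\|\le C\big(\sqrt{\operatorname{tr}V}+\sqrt{t\|V\|}+bt\big).$$

**Fact 4.4** (Gram–Schmidt walk [BDGL18]). *Given vectors $v_i$ in the unit ball, one can sample signs $\chi_i\in\{\pm1\}$ such that $\mathbb E\exp\langle\theta,\sum_i\chi_iv_i\rangle\le\exp(20\|\theta\|^2)$ for every $\theta$.*

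**Adaptations.** The Gram matrix of a set determines it up to an orthogonal map. Hence the weights and signs above can be computed after probing all pairs in the set.

## 5 Lower Bound for Vector Summarization

The hard input consists of random basis vectors, as in [FWY19], multiplied by slightly biased signs. In dimension $d$ it takes about $d$ probes to learn one sign. A bias of about $\sqrt{\varepsilon d}$ moves the mean by $\sqrt\varepsilon$, and determining its direction with confidence $1-e^{-t}$ takes about $t/(\varepsilon d)$ signs. The product is $t/\varepsilon$ for every $d$. We choose $d$ so that the input contains this many signs, which lets the bound exceed $n$.

**Theorem 5.1.** *Let $\varepsilon\in(0,2^{-7}]$, $n\ge1/\varepsilon$, $\delta\in[0,e^{-4}]$ and $\tau=\min\{n,t\}$. Let $d=\lceil\tau/(128\varepsilon n)\rceil$ and $x=(1,\dots,1)/\sqrt d$. Suppose that, for every input of $n$ points from $\{\pm e_1,\dots,\pm e_d\}$, an algorithm returns $u\in\mathbb R^n$ such that*

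*(i) $\|u\|_0\le2^{-12}\min\{n,t/\varepsilon\}$, and*

*(ii) $\langle\sum_iu_iq_i-\mu,\,x\rangle^2\le\varepsilon$ with probability at least $1-\delta$.*

*Then it makes more than $2^{-15}\tau/\varepsilon$ probes in some run.*

These inputs have $\sigma\le1$, so the normalized weights of a vector summarization $\varepsilon$-coreset satisfy the inequality in (ii).

## 6 Matching the lower bound

We begin with the deterministic case.

**Theorem 6.1.** *Let $(Q,w)$ be a weighted set of $n$ points and $\varepsilon\in(0,1)$. A deterministic algorithm with $O(n/\varepsilon)$ probes computes a $1$-mean $(\sqrt\varepsilon/2)$-coreset of size $O(1/\varepsilon)$. It is also a vector summarization $\varepsilon$-coreset.*

For the randomized case, we first assume that the points lie in the unit ball. We draw a small sample $S$ and adjust its weights using larger samples of sizes $N,N/2,N/4,\dots$, where $N=\Theta(t/\varepsilon)$. The sample of size $N/2^j$ is compared with a set of landmarks $Z_j\subseteq S$. This combines multilevel Monte Carlo [Gil08] with calibration of sampling weights [DS92].

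The difficulty is to pay $O(N)$ probes in total, rather than at each level. The usual Nyström bound asks for about $\sum_i\min\{1,2^j\lambda_i\}$ landmarks at level $j$, where $\lambda_i$ are the eigenvalues of the second moment matrix. This can be $2^j$ at every level. We instead project onto the landmarks in a norm defined by the data. Like a step of power iteration [HMT11], this essentially squares the eigenvalues. The cost of each eigenvalue then decays geometrically away from a single level, and so does its error.

**Lemma 6.2 (Landmarks for all levels).** *Let $S$ be a multiset of $s$ points in the unit ball, let $r=2^J$ for an integer $J\ge0$, and let $A=\frac1s\sum_{p\in S}pp^T+\frac1rI$. With $O(sr)$ probes we can deterministically find $Z_0,\dots,Z_J\subseteq S$ such that*

*(i) $\sum_j2^{-j}|Z_j|\le C$, and*

*(ii) $\sum_j2^j\min_{z\in\operatorname{span}Z_j}\|x-z\|_A^2\le C\|x\|^2$ for every $x\in\mathbb R^d$.*

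---

**Algorithm 1: Calibrated-Coreset$(P,w,\varepsilon,t)$**

**Input:** A set $P$ in the unit ball, a distribution $w$ over $P$, $\varepsilon\in(0,1)$ and $t\ge1$.

**Output:** A weighted multiset $(S,u)$ that satisfies Theorem 6.3.

1. $r=2^J:=$ the largest power of two that is at most $\min\{t,1/\sqrt\varepsilon\}$.
2. $s:=$ the smallest power of two that is at least $C_0t/(\varepsilon r)$, for a large constant $C_0$. Set $N:=sr$.
3. $S:=$ a sample of $s$ points from $w$. Denote its mean by $\mu_{J+1}$.
4. $A,Z_0,\dots,Z_J:=$ as in Lemma 6.2.
5. For $j=0,\dots,J$, draw a new sample of $N/2^j$ points from $w$. Denote its mean by $\mu_j$.
6. For $j=0,\dots,J$, let $y_j\in\operatorname{span}Z_j$ satisfy $\langle z,Ay_j\rangle=\langle z,\mu_j-\mu_{j+1}\rangle$ for every $z\in Z_j$.
7. $y:=\sum_jy_j$, and $u(p):=(1+\langle p,y\rangle)/s$ for every $p\in S$.
8. Return $(S,u)$.

---

The matrix $A$ and the vectors $\mu_j,y_j$ are used only through inner products of input points.

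**Theorem 6.3 (Points in the unit ball).** *Algorithm 1 makes $O(t/\varepsilon)$ probes and returns $s=O(1/\varepsilon+t/\sqrt\varepsilon)$ points. With probability at least $1-3e^{-t}$, all its weights lie in $[\frac1{2s},\frac3{2s}]$ and*
$$\Big\|\sum_{p\in S}u(p)p-\sum_{p\in P}w(p)p\Big\|^2\le\varepsilon.$$

We now remove the assumption on the norms. The algorithm does not need to know $\sigma$.

**Theorem 6.4.** *Let $(Q,w)$ be a weighted set, $\varepsilon\in(0,1)$ and $\delta\in(0,1/3]$. With probability at least $1-\delta$ we can compute a vector summarization $\varepsilon$-coreset*

*(i) of size $O(1/\varepsilon+t/\sqrt\varepsilon)$, using $O(t/\varepsilon)$ probes, or*

*(ii) of size $O(1/\varepsilon)$, using $O(L^2t/\varepsilon)$ probes.*

## 7 Applications

**Coreset for KDE.** Let $K$ be a positive semidefinite kernel with $K(p,p)\le1$. A KDE $\varepsilon$-coreset for $p_1,\dots,p_n$ is a weights vector $u$ with $\sup_x|\sum_i(u_i-1/n)K(p_i,x)|\le\varepsilon$. We consider algorithms that access the data only through the values $K(p_i,p_j)$.

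**Corollary 7.1.** *Let $\varepsilon\le1/C$ and $n\ge C/\varepsilon^2$. A KDE $\varepsilon$-coreset of size $O(1/\varepsilon^2)$ can be computed (i) deterministically, with $O(n/\varepsilon^2)$ kernel evaluations, and (ii) with probability $1-\delta$ and $O(t/\varepsilon^2)$ kernel evaluations, if $C\le t\le1/\varepsilon$. Both bounds are optimal for the Gaussian kernel.*

**Coreset for $1$-mean.** For explicit vectors, [MJTF20] state a construction with $O(n+\log^2(n)/\varepsilon^4)$ vector operations. There is no analogous bound for probes.

**Corollary 7.2.** *Let $\varepsilon\le1/C$ and $n\ge C/\varepsilon^2$. Computing a $1$-mean $\varepsilon$-coreset of size $O(1/\varepsilon^2)$ deterministically takes $\Theta(n/\varepsilon^2)$ probes.*

## 8 Conclusions and Future Work

The two accelerations of [MJTF20] behave differently for implicit vectors. The deterministic one is impossible, since $\Theta(1/\varepsilon)$ probes per point are needed. The leading term $t/\varepsilon$ of the randomized one is optimal, and a different algorithm attains it for $t\le1/\sqrt\varepsilon$.

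The main open problem is whether the factor $L^2$ can be removed. Algorithm 1 is limited by rare points: a sample of size $O(1/\varepsilon)$ misses a cluster of mass $\Theta(\sqrt\varepsilon)$ with probability $e^{-O(1/\sqrt\varepsilon)}$, and no reweighting restores that cluster. We also leave open whether the arithmetic can be made linear in the number of probes.

## A Proof of Theorem 5.1

Put $\beta=4\sqrt{\varepsilon d}$ and $k=\tau/(256\varepsilon d)$. Since $\varepsilon d\le1/128+\varepsilon\le1/64$, we have $\beta\le1/2$. The definition of $d$ gives $k\le n/2$. If $d=1$ then $k=\tau/(256\varepsilon)$. Otherwise $d\le\tau/(64\varepsilon n)$, so $k\ge n/4$. In both cases (i) implies $\|u\|_0\le k/16$.

Suppose that the algorithm makes at most $T=2^{-15}\tau/\varepsilon=kd/128$ probes, and fix its random bits. Probes with $i=j$ always return $1$, so we ignore them.

For $b\in\{-\beta,0,\beta\}$, let $\Pr_b$ be the following distribution over inputs. We set $q_i=\chi_ie_{a_i}$, where the *colors* $a_i$ are uniform in $[d]$, the *signs* $\chi_i\in\{\pm1\}$ have mean $b$, and all are independent.

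**Exposed points.** To *expose* a point is to record its color and sign. On a probe $(i,j)$ we do the following.

(a) Expose each of $i,j$ that has taken part in at least $d/2$ probes, including this one.

(b) Record whether $a_i=a_j$. If so, expose both points.

At the end, we expose the support of $u$. The resulting record $h$ determines every answer, and hence the output. Let $I=I(h)$ be the set of exposed indices. The event that the record equals $h$ is a condition on the colors together with prescribed values of $\chi_i$ for $i\in I$. Therefore

$$\Pr\nolimits_b(h)=\Pr\nolimits_0(h)\prod_{i\in I}(1+b\chi_i), \tag{2}$$

and, given $h$, the unexposed signs are independent with mean $b$.

**Few points are exposed.** Rule (a) exposes at most $4T/d$ points. Consider a probe $(i,j)$ in which $i$ is still unexposed after rule (a). Condition on the record so far and on all colors other than $a_i$. Then $a_i$ is uniform over the colors that differ from those of its earlier partners. There are at least $d/2$ such colors, so $a_i=a_j$ with probability at most $2/d$. Hence rule (b) exposes at most $4T/d$ points in expectation, and

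$$\mathbb E_0|I|\le8T/d+k/16=k/8.$$

Under $\Pr_0$, the signs in order of exposure are independent and uniform, because the next exposed index depends only on the colors and on the signs exposed earlier. By Kolmogorov's maximal inequality, the probability that one of their first $\lfloor k\rfloor$ partial sums exceeds $3\sqrt k$ in absolute value is at most $1/9$.

Call $h$ *typical* if $|I|\le k$ and $|\sum_{i\in I}\chi_i|\le3\sqrt k$. By Markov's inequality and the last bound, typical records have $\Pr_0$-probability at least $3/4$. For a typical $h$ and $b=\pm\beta$,

$$\frac{\Pr_b(h)}{\Pr_0(h)}\ge\exp\big(-3\beta\sqrt k-\beta^2k\big)=\exp\Big(-\frac{3\sqrt\tau}4-\frac\tau{16}\Big), \tag{3}$$

where the inequality follows from (2) and $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, and the equality from $\beta^2k=\tau/16$.

**Every typical record fails for one of the biases.** Since $\langle q_i,x\rangle=\chi_i/\sqrt d$ and the support of $u$ is exposed,

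$$\sqrt d\,\Big\langle\mu-\sum_iu_iq_i,\,x\Big\rangle=\gamma(h)+\frac1n\sum_{i\notin I}\chi_i,$$

where $\gamma(h)$ is determined by $h$. Suppose that $\gamma(h)\ge0$ and take $b=\beta$. The other case is symmetric, with $b=-\beta$.

There are $n'\ge n/2$ unexposed signs. By Chebyshev's inequality, their sum exceeds $\beta n'/2$ with conditional probability at least $1-4/(\beta^2n')\ge1/2$, where we used $\varepsilon n\ge1$. In that event the error in direction $x$ exceeds $\beta/(4\sqrt d)=\sqrt\varepsilon$.

By (3), the failure probability under the equal mixture of $\Pr_\beta$ and $\Pr_{-\beta}$ is at least

$$\frac3{16}\exp\Big(-\frac{3\sqrt\tau}4-\frac\tau{16}\Big)>e^{-\tau}\ge\delta,$$

where the strict inequality holds for all $\tau\ge4$. This is true for every choice of the random bits. Averaging over them gives an input that violates (ii). $\square$

## B Proof of Theorem 6.1

We first prove a general lemma, which is used again in Appendix C. Let $F$ be a family of non-negative functions that is invariant under orthogonal maps. Call $u\ge0$ an *$\eta$-approximation* of $w$ if $|\sum_i(u_i-w_i)f(q_i)|\le\eta\sum_iw_if(q_i)$ for every $f\in F$.

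**Lemma B.1.** *Let $D\ge1$. Suppose that every weighted subset of $Q$ has an $\eta$-approximation on at most $D/\eta^2$ of its points, for every $\eta\in(0,1)$. Then an $\eta$-approximation of $(Q,w)$ of size $O(D/\eta^2)$ can be found deterministically with $O(nD/\eta^2)$ probes.*

**Proof.** For $i\ge0$ let $\eta_i=(\eta/9)(2/3)^i$ and $g_i=4\lceil D/\eta_i^2\rceil$. Let $n_i$ be the number of points at the start of round $i$.

If $n_i\ge g_i$, partition the points into blocks of sizes between $g_i$ and $2g_i$. Probe the Gram matrix of each block, and replace the block by an $\eta_i$-approximation of size at most $g_i/4$. If $n_i<g_i$, probe the whole Gram matrix, return an $(\eta/3)$-approximation, and stop.

We have $n_i\le n/4^i$, so round $i$ costs at most $2n_ig_i\le C(nD/\eta^2)(9/16)^i$ probes. These costs sum to $O(nD/\eta^2)$. Since $\sum_i\eta_i=\eta/3$, each sum $\sum_iw_if(q_i)$ changes by a total factor between $1-2\eta/3$ and $e^{2\eta/3}\le1+\eta$. $\square$

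Apply the lemma to the functions $q\mapsto\|q-x\|^2$ with $\eta=\sqrt\varepsilon/2$. Fact 4.1 gives $D=O(1)$, which proves the first claim of the theorem.

For the second claim, assume $\|w\|_1=1$ and $\sigma>0$. For a unit vector $v$, both centers $\mu\pm\sigma v$ have cost $2\sigma^2$ under $w$. Subtracting their costs under $u$ yields

$$4\sigma\Big|\sum_iu_i\langle q_i-\mu,v\rangle\Big|\le4\eta\sigma^2.$$

Thus $\|\sum_iu_i(q_i-\mu)\|\le\eta\sigma$. Letting $\|x\|\to\infty$ shows that $\|u\|_1\ge1-\eta\ge1/2$, and (1) follows. $\square$

## C Proof of Lemma 6.2

**Reduction to $O(r)$ points.** Let $F$ consist of the constant $1$ and the functions $p\mapsto\langle p,x\rangle^2+\|x\|^2/r$. For a distribution $w$ over points in the unit ball, apply Fact 4.2 to the vectors $(p,1)$ with $\kappa=1/r$. The trace in its size bound is at most $2r$. Testing its conclusion on $(x,0)$ and on $(0,1)$ gives

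$$\Big|\sum_p(u_p-w_p)\langle p,x\rangle^2\Big|\le\eta\Big(\sum_pw_p\langle p,x\rangle^2+\frac{\|x\|^2}r\Big),\qquad\Big|\sum_p(u_p-w_p)\Big|\le2\eta.$$

So $u$ is a $3\eta$-approximation, and Lemma B.1 applies with $D=O(r)$.

With $O(sr)$ probes we thus obtain a $\frac12$-approximation $\tilde w$ of the uniform distribution on $S$. It has at most $\min\{s,Cr\}$ points, so probing its Gram matrix also costs $O(sr)$. Put $H=\sum_p\tilde w_p\,pp^T$ and $B=H+I/r$. Since $\|\tilde w\|_1\le3/2$,

$$\operatorname{tr}H\le3/2,\qquad A\preceq2\big(H+\|\tilde w\|_1I/r\big)\preceq3B. \tag{4}$$

**Choice of the landmarks.** For $p$ in the support of $\tilde w$, let $v_p=B^{1/2}p$. As $B$ and $H$ commute, $M:=\sum_p\tilde w_pv_pv_p^T=HB$.

For each $j$, apply Fact 4.2 to these vectors with $\kappa=4^{-j}$ and $\eta=1/2$. This needs no further probes. Let $Z_j$ be the selected points and $M_j$ their reweighted matrix. Then $M_j+4^{-j}I\succeq\frac12(M+4^{-j}I)$. The orthogonal projection $E_j$ onto the kernel of $M_j$ therefore satisfies

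$$E_j\preceq4^{-j}(M_j+4^{-j}I)^{-1}\preceq2\cdot4^{-j}(M+4^{-j}I)^{-1}. \tag{5}$$

The range of $M_j$ is $B^{1/2}\operatorname{span}Z_j$, so $\min_{z\in\operatorname{span}Z_j}\|x-z\|_B^2=\|E_jB^{1/2}x\|^2$.

**Summing over the levels.** For $\lambda\ge0$ define

$$f_j(\lambda)=\frac{2^{-j}(\lambda+1/r)}{\lambda(\lambda+1/r)+4^{-j}}.$$

This function bounds both the cost and the error of level $j$:

$$2^{-j}|Z_j|\le C\big(2^{-j}+\operatorname{tr}Hf_j(H)\big),\qquad2^j\min_{z\in\operatorname{span}Z_j}\|x-z\|_A^2\le6\,x^Tf_j(H)x, \tag{6}$$

where the first inequality is the size bound of Fact 4.2, and the second follows from (4) and (5).

For the levels with $2^{-j}\le\lambda$ we use $f_j(\lambda)\le2^{-j}/\lambda$, and these terms sum to at most $2$. For the other levels we use $f_j(\lambda)\le2^j\lambda+2^j/r$. These sum to at most $4$, since $2^j\lambda<1$ and $2^j\le r$. Hence $\sum_jf_j(H)\preceq6I$. Summing (6) over $j$ and using $\operatorname{tr}H\le3/2$ proves (i) and (ii). $\square$

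## D Proof of Theorem 6.3

In this proof $\mu=\sum_pw(p)p$, and the constants $C$ do not depend on $C_0$. Put $N_j=N/2^j$ for $j\le J$ and $N_{J+1}=s$. Lines 1–2 give the claimed size, as well as $N=O(t/\varepsilon)$ and

$$r\le t,\qquad s\ge C_0rt,\qquad t/N\le\varepsilon/C_0. \tag{7}$$

**Number of probes.** Line 4 costs $O(N)$. Probing every $Z_j$ against $S$ costs $s\sum_j|Z_j|\le Csr$. These probes determine $\langle z,Az'\rangle$ for $z,z'\in Z_j$, and also determine Line 7 once the $y_j$ are known. The right-hand sides in Line 6 cost $\sum_j(N_j+N_{j+1})|Z_j|\le CN$. Both bounds follow from Lemma 6.2(i).

**Decomposition of the error.** Let $\Pi_j$ be the orthogonal projection onto $A^{1/2}\operatorname{span}Z_j$, and let $\Pi_{-1}=0$. Lemma 6.2(ii) and $A\preceq2I$ give

$$\sum_{j=-1}^J2^j\|(I-\Pi_j)A^{1/2}x\|^2\le C\|x\|^2. \tag{8}$$

Put $g_j=A^{-1/2}(\mu_j-\mu)$. Line 6 says that $A^{1/2}y_j=\Pi_j(g_j-g_{j+1})$. Line 7 gives $\sum_{p\in S}u(p)p=\mu_{J+1}+Ay-y/r$. Summation by parts, with $D_j=A^{1/2}(\Pi_j-\Pi_{j-1})$, yields

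$$\sum_{p\in S}u(p)p-\mu=\sum_{j=0}^JD_jg_j+A^{1/2}(I-\Pi_J)g_{J+1}-\frac yr. \tag{9}$$

We show that each of the three terms has norm at most $C\sqrt{t/N}$.

**The sample $S$ captures the second moment.** For $p$ drawn from $w$, let $G=\mathbb E\,pp^T+I/r$ and $v=G^{-1/2}p$. Then $\|v\|^2\le r$ and $\mathbb E\,vv^T\preceq I$. For every matrix $X$ of Frobenius norm $1$,

$$\mathbb E(v^TXv)^2\le r\,\mathbb E\|Xv\|^2\le r.$$

Apply Fact 4.3 in the Frobenius norm to the matrices $(vv^T-\mathbb E\,vv^T)/s$ of the points of $S$. With probability at least $1-e^{-t}$,

$$\|G^{-1/2}(A-G)G^{-1/2}\|_F\le C\Big(\frac r{\sqrt s}+\sqrt{\frac{rt}s}+\frac{rt}s\Big)\le\frac12,$$

where the last inequality holds by (7) for large $C_0$. In this event

$$G\preceq2A. \tag{10}$$

**The last two terms of (9).** Apply Fact 4.3 with $2t$ in place of $t$ to each of the $J+2\le e^t$ samples. With probability at least $1-e^{-t}$, for every $j$,

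$$\|G^{-1/2}(\mu_j-\mu)\|\le C\Big(\sqrt{\frac r{N_j}}+\sqrt{\frac t{N_j}}+\frac{t\sqrt r}{N_j}\Big)\le C\sqrt{\frac t{N_j}},$$

where we used (7) and $N_j\ge s$. By (10), a bound of the same form holds for $\|g_j\|$. Summing a geometric series,

$$\|y\|\le\sqrt r\,\|A^{1/2}y\|\le2\sqrt r\sum_j\|g_j\|\le C\sqrt{rt/s}.$$

For large $C_0$ this is at most $1/2$, which proves the bounds on the weights. It also gives $\|y/r\|\le C\sqrt{t/N}$.

By (8), $\|A^{1/2}(I-\Pi_J)\|\le C/\sqrt r$. So the middle term of (9) has norm at most $C\sqrt{t/(rs)}=C\sqrt{t/N}$.

**The first term of (9).** Condition on any $S$ that satisfies (10). This fixes $A$ and the $D_j$. The first term is then a sum of independent mean-zero vectors $\xi=D_jA^{-1/2}(p-\mu)/N_j$, one for each point $p$ of each sample $j\le J$. Let $V$ be the sum of their covariance matrices.

Since $\Pi_j-\Pi_{j-1}=(I-\Pi_{j-1})-(I-\Pi_j)$, inequality (8) implies

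$$\sum_{j=0}^J2^jD_jD_j^T\preceq CI. \tag{11}$$

By (10), the covariance of $A^{-1/2}p$ is at most $2I$. Hence $V\preceq2\sum_jD_jD_j^T/N_j\preceq(C/N)I$.

The range of $V$ lies in $A\operatorname{span}(\bigcup_jZ_j)$, whose dimension is at most $Cr$. Hence $\operatorname{tr}V\le Cr/N$.

Finally, (11) gives $\|D_j\|\le C2^{-j/2}$, so $\|\xi\|\le C2^{j/2}\sqrt r/N\le Cr/N$.

By Fact 4.3, with probability at least $1-e^{-t}$ the first term has norm at most

$$C\big(\sqrt{r/N}+\sqrt{t/N}+rt/N\big)\le C\sqrt{t/N},$$

where we used $r\le t$ and $r^2t\le N$.

Altogether, with probability at least $1-3e^{-t}$ the squared error is at most $Ct/N\le C\varepsilon/C_0\le\varepsilon$. $\square$

## E Problem Reduction for General Input Sets

Here $q$ denotes a point drawn from the normalized input weights, and $t\ge1$ is an integer. We first find a rough center. The recursion in the next proof is that of Narayanan [Nar18], with Theorem 6.1 in place of exact averaging.

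**Lemma E.1.** *With $O(t)$ probes we can find a convex combination $c$ of $O(1)$ input points such that $\|c-\mu\|\le C\sigma$ with probability at least $1-e^{-t}$.*

**Proof.** Sample $Ct$ independent pairs $(q,q')$. Let $\theta$ be the smallest number that bounds $97\%$ of their distances. Markov's inequality gives $\Pr(\|q-q'\|>15\sigma)<0.01$. By Hoeffding's inequality, except with probability $e^{-t}/2$, we have both $\theta\le15\sigma$ and $\Pr(\|q-q'\|\le\theta)\ge0.95$.

Some point $c^*$ then satisfies $\Pr(\|q-c^*\|\le\theta)\ge0.95$. Since $\Pr(\|q-\mu\|\le2\sigma)\ge3/4$, we get $\|c^*-\mu\|\le17\sigma$. Draw a new sample $X$ of $Ct$ points. Except with probability $e^{-t}/2$, the following promise holds with $R=\theta$:

> $X$ is non-empty, and at least $11/12$ of its points are *near*, that is, within distance $R$ of $c^*$.

We show by induction on $|X|$ how to find, under this promise, a convex combination of $O(1)$ points within $5R$ of $c^*$.

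If $|X|$ is odd, take any $p\in X$. If more than half of $X$ is within $2R$ of $p$, then $\|p-c^*\|\le3R$ and we return $p$. This covers $|X|=1$. Otherwise $p$ is not near, and deleting it preserves the promise.

Now pair up the points, and let $X'$ contain one point from each pair whose distance is at most $2R$. Suppose that $a$ pairs have two near points and $b$ pairs have none. The promise implies $a\ge11b$ and $a\ge1$. All the $a$ pairs contribute to $X'$, and a point of $X'$ whose pair contains a near point is within $3R$ of $c^*$. So $(X',3R)$ satisfies the promise, and the recursion returns $c'$ within $15R$ of $c^*$.

Let $Y$ be the points of $X$ within $16R$ of $c'$. It contains all the near points, and lies within $31R$ of $c^*$. Its mean is therefore within $R+31R/12<4R$ of $c^*$, and its variance is at most $(16R)^2$. Theorem 6.1 with $\varepsilon=1/256$ gives a convex combination of $O(1)$ points within $R$ of this mean, as required.

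Each call makes $O(|X|)$ probes and $|X'|\le|X|/2$, so the total is $O(t)$. If the promise fails and a set becomes empty, we return an arbitrary input point. $\square$

Next we apply a standard trimming argument.

**Lemma E.2.** *Fix $c$ and put $\rho^2=\mathbb E\|q-c\|^2$. Sample $N\ge6t$ points and delete the $3t$ that are farthest from $c$. Let $Q'$ be the remaining multiset, $\mu'$ its mean, and $\rho'^2$ its average squared distance to $c$. With probability at least $1-3e^{-t}$, we have $\|\mu'-\mu\|\le C\rho\sqrt{t/N}$ and $\rho'^2\le6\rho^2$.*

**Proof.** Assume $c=0$ and $\rho>0$. Let $R=\rho\sqrt{N/t}$. Put $\bar q=q$ if $\|q\|\le R$, and $\bar q=0$ otherwise.

A sum of independent variables in $[0,1]$ with expectation at most $t$ exceeds $3t$ with probability at most $e^{(e-1)t-3t}\le e^{-t}$. Apply this to the indicators of $\|q\|>R$, and to the variables $\|\bar q\|^2/R^2$. Except with probability $2e^{-t}$, the set $Q'$ lies in the ball of radius $R$ and $\rho'^2\le3tR^2/(N-3t)\le6\rho^2$.

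We have $\|\mathbb E\bar q-\mu\|\le\rho^2/R=\rho\sqrt{t/N}$. By Fact 4.3, except with probability $e^{-t}$, the sample mean of $\bar q$ is within $C\rho\sqrt{t/N}$ of $\mathbb E\bar q$. Deleting $3t$ terms and renormalizing moves this sample mean by at most $6tR/N=6\rho\sqrt{t/N}$, and the result is $\mu'$. $\square$

Finally we lift the points to the unit sphere, as in [FOR17, MJTF20].

**Lemma E.3.** *Suppose $\rho'>0$. For $q\in Q'$ let $\ell_q=(q-c,\rho')$, and let $\Lambda$ be the average of $\|\ell_q\|$. Define unit vectors $p_q=\ell_q/\|\ell_q\|$ and a distribution $w'_q=\|\ell_q\|/(|Q'|\Lambda)$. If $u'\ge0$ satisfies $\|\sum_q(u'_q-w'_q)p_q\|\le\eta\le1/4$, then $u_q=u'_q\Lambda/\|\ell_q\|$ satisfies*
$$\Big\|\sum_q\frac{u_q}{\|u\|_1}q-\mu'\Big\|\le6\eta\rho'.$$

**Proof.** Since $\Lambda\le\sqrt2\rho'$, we have $\|\sum_qu_q\ell_q-(\mu'-c,\rho')\|\le\sqrt2\eta\rho'$. The last coordinate gives $|\|u\|_1-1|\le\sqrt2\eta\le1/2$. The other coordinates, together with $\|\mu'-c\|\le\rho'$, then give $\|\sum_qu_q(q-\mu')\|\le2\sqrt2\eta\rho'$. Dividing by $\|u\|_1$ proves the lemma. $\square$

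## F Proof of Theorem 6.4

It suffices to obtain squared error $C\varepsilon\sigma^2$ with failure probability $Ce^{-t}$, for small $\varepsilon$ and integer $t$. Indeed, dividing $\varepsilon$ by a constant and adding a constant to $t$ changes the claimed bounds only by constant factors.

**Proof of (i).** Compute $c$ by Lemma E.1, so that $\rho^2=\sigma^2+\|c-\mu\|^2\le C\sigma^2$. Apply Lemma E.2 with $N=\lceil6t/\varepsilon\rceil$. If $\rho'=0$, return any point of $Q'$. Otherwise, run Algorithm 1 on the weighted unit vectors of Lemma E.3, and convert its output by that lemma.

Since $c$ is a combination of $O(1)$ input points, every distance to $c$ and every inner product of lifted points costs $O(1)$ probes. The total is $O(t/\varepsilon)$. The error is at most $\|\mu'-\mu\|+6\sqrt\varepsilon\rho'\le C\sqrt\varepsilon\sigma$.

For (ii) we need one more lemma. It halves the points in blocks, as in [SDM22, CGS+25], and its analysis uses the method of mixtures [APS11].

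**Lemma F.1.** *Let $s$ be a power of two, and let $k\ge1$ be an integer with $s/2^k\ge\max\{t,1/\varepsilon\}$. Given $s$ points in the unit ball, $O(s+k^2t/\varepsilon)$ probes suffice to select $s/2^k$ of them whose mean is within $C\sqrt\varepsilon$ of the original mean, with probability at least $1-e^{-t}$.*

**Proof.** In round $i=0,\dots,k-1$ there are $n_i=s/2^i$ points. Pair them up, and split the pairs as evenly as possible into

$$b_i=\min\big\{n_i/2,\ \lceil\varepsilon n_i^2/(tk)\rceil\big\}$$

blocks. Probing within the blocks costs $O(n_i^2/b_i)=O(n_i+tk/\varepsilon)$, which sums to the claimed bound.

Consider a block with pairs $(p_l,p_l')$, and let $a_l=p_l-p_l'$. Draw signs $\chi_l$ by Fact 4.4 for the vectors $(a_l,e_l)/\sqrt5$. Keep $p_l$ if $\chi_l=1$, and keep $p_l'$ otherwise. This block changes the mean by $\sum_l\chi_la_l/n_i$.

Let $W=\sum_la_la_l^T$. Given $\theta$, put $\theta'=W(I+W)^{-1}\theta$ and $\alpha_l=\langle a_l,(I+W)^{-1}\theta\rangle$. Then $\langle\theta,a_l\rangle=\langle\theta',a_l\rangle+\alpha_l$, so Fact 4.4 gives

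$$\mathbb E\exp\Big\langle\theta,\sum_l\chi_la_l\Big\rangle\le\exp\big(100(\|\theta'\|^2+\|\alpha\|^2)\big)=\exp\big(100\,\theta^TW(I+W)^{-1}\theta\big).$$

Let $\Delta$ be the total change of the mean, and let $V$ be the sum of $200W(I+W)^{-1}/n_i^2$ over all blocks of all rounds. Each $W$ is determined before its signs are drawn, so

$$\mathbb E\exp\big(\langle\theta,\Delta\rangle-\tfrac12\theta^TV\theta\big)\le1. \tag{12}$$

Since $n_i\ge2^{k-i}\max\{t,1/\varepsilon\}$, there is a constant $C_1$ such that, in every run,

$$\operatorname{tr}V\le C\sum_i\frac1{n_i}\le C_1\varepsilon,\qquad\|V\|\le C\sum_i\frac{b_i}{n_i^2}\le\frac{C_1\varepsilon}t=:\nu.$$

Averaging (12) over $\theta\sim\mathcal N(0,I/\nu)$ gives

$$\mathbb E\Big[\det(I+V/\nu)^{-1/2}\exp\big(\tfrac12\Delta^T(V+\nu I)^{-1}\Delta\big)\Big]\le1.$$

As $\det(I+V/\nu)\le e^{\operatorname{tr}V/\nu}\le e^t$, we obtain $\mathbb E\exp(\|\Delta\|^2/(4\nu))\le e^{t/2}$. By Markov's inequality, $\|\Delta\|^2\le6\nu t=6C_1\varepsilon$ with probability at least $1-e^{-t}$. $\square$

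**Proof of (ii).** We proceed as in (i), but reduce the output $(S,u)$ of Algorithm 1 before applying Lemma E.3. If a weight lies outside $[\frac1{2s},\frac3{2s}]$, the run has failed and we return any point. Otherwise the $s$ vectors $\frac{2s}3u(p)p$ lie in the unit ball, and their mean is $\frac23\sum_pu(p)p$.

If $s\ge2\max\{t,1/\varepsilon\}$, apply Lemma F.1 to these vectors with the largest admissible $k$. Then

$$2^k\le\frac s{\max\{t,1/\varepsilon\}}\le C\big(1+\sqrt\varepsilon\min\{t,1/\varepsilon\}\big),$$

so $k=O(L)$ and the cost is $O(L^2t/\varepsilon)$.

Fewer than $2\max\{t,1/\varepsilon\}$ vectors now remain. If $t>1/\varepsilon$, Theorem 6.1 reduces them to $O(1/\varepsilon)$ vectors with $O(t/\varepsilon)$ more probes. Undoing the scaling gives $O(1/\varepsilon)$ non-negative weights on the lifted points, with error $C\sqrt\varepsilon$. Lemma E.3 completes the proof. $\square$

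## G Proofs of Corollaries 7.1 and 7.2

**Proof of Corollary 7.1.** The feature vectors lie in the unit ball, so their variance is at most $1$. By the Cauchy–Schwarz inequality, the normalized weights of a vector summarization $\varepsilon^2$-coreset form a KDE $\varepsilon$-coreset. Theorems 6.1 and 6.4(i) give the upper bounds.

For the lower bounds, let $K(p,x)=e^{-\|p-x\|^2/2}$. Take as data the inputs of Theorem 5.1 with error parameter $(e\varepsilon)^2$, and let $x$ be the unit vector of that theorem. On unit vectors $K(p,p')=e^{\langle p,p'\rangle-1}$, so a kernel evaluation is equivalent to a probe. Moreover,

$$K(q_i,x)-K(q_i,-x)=\frac2e\sqrt d\,\sinh\Big(\frac1{\sqrt d}\Big)\langle q_i,x\rangle,$$

and $\sqrt d\sinh(1/\sqrt d)\ge1$. A KDE $\varepsilon$-coreset therefore satisfies $|\langle\sum_iu_iq_i-\mu,x\rangle|\le e\varepsilon$, and Theorem 5.1 applies. $\square$

**Proof of Corollary 7.2.** The upper bound is Theorem 6.1. For the lower bound, take the inputs of Theorem 5.1 with error parameter $\varepsilon^2$ and weights $1/n$. We have $\|q_i+x\|^2-\|q_i-x\|^2=4\langle q_i,x\rangle$, and the costs of the centers $x$ and $-x$ sum to $4$. A $1$-mean $\varepsilon$-coreset therefore satisfies $|\langle\sum_iu_iq_i-\mu,x\rangle|\le\varepsilon$, and Theorem 5.1 applies with $\delta=0$. $\square$
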